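\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bW}{\mathbf W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\im}{\operatorname{im}}

\begin{document}

\title{Fractional Gramian bounds and approximate dimension reduction for rough differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Redmann and Riedel showed that the solution $x$ of a rough differential equation with linear noise, and with a drift that is linear up to a radial dissipative term, stays in the image of the Gramian $P_T$ of an associated It\^o equation. We prove the quantitative statement $x(t)x(t)^\top\le c\,P_T^{2\gamma}$ for geometric $\alpha$-H\"older drivers of any regularity and every $0<\gamma<\min\{\alpha,1/2\}$. The constant depends on the driver and on the norms of the coefficients, but not on the state dimension. With such a constant and at least two noise components, the range of $\gamma$ is optimal. For sectorial drifts with sufficiently regular data and noise of lower order, the constant is independent of the norm of the drift as well, in an explicit range of exponents. As a consequence, we bound the pathwise error caused by truncating small nonzero eigenvalues of the Gramian. For linear equations with bounded coefficients driven by fractional Brownian motion with Hurst index $H\in(1/4,1/2)$, every $L^p$-norm of this error is bounded by a multiple of any power below $H$ of the sum of the neglected eigenvalues. In general, $H$ cannot be replaced by a larger number.
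\end{abstract}

\section*{Introduction}

Rough paths theory \cite{Lyo98,FV10} gives a pathwise meaning to differential equations with irregular drivers, such as fractional Brownian motion with Hurst index below $1/2$. It extends to parabolic equations \cite{GT10,GHN21}. Discretizing those in space produces rough differential equations (RDEs) that are large and stiff, and one would like to replace them by small systems.

Projection onto dominant eigenspaces of a Gramian is a standard way of doing this. Error bounds are available for It\^o equations and for bilinear systems with square integrable controls \cite{Red21,RPD22}. Gramian-based methods have also been developed for fractional noise with $H\ge1/2$ \cite{JR23} and for signature models \cite{BR24}. The work closest to ours is that of Redmann and Riedel \cite{RR23}. They consider
\[
 dx(t)=[Ax(t)+x(t)g(x(t))]\,dt+\sum_{i=1}^dN_ix(t)\,d\bW_i(t),\qquad g\le0,
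\]
for a geometric rough path $\bW$, together with the Gramian $P_T=\int_0^T\E[x_B(t)x_B(t)^\top]dt$ of the corresponding linear It\^o equation. Their main result \cite[Theorem 2.5]{RR23} is that $x(t)\in\im[P_T]$, so that zero eigenvalues can be removed without error. Their experiments suggest that small eigenvalues can be removed too. Their proof cannot show this, because its estimate contains the factor $\exp\int_0^T\|\dot W^\epsilon\|^2dt$, which diverges along smooth approximations of a rough driver. We are not aware of an earlier bound for the truncation error in terms of the neglected eigenvalues when the driver is rougher than Brownian motion.

This paper provides such a bound. Our main result, Theorem \ref{thm:main}, states that for an $\alpha$-H\"older driver
\[
 x(t)x(t)^\top\le c(\bW)\,P_T^{2\gamma},\qquad t\in[0,T],\quad 0<\gamma<\min\{\alpha,1/2\}.
\]
The constant depends on $\|A\|$, $\|N_i\|$ and $\|x_0\|$, but not on the dimension. The theorem also covers stiff systems. Suppose that $A$ is sectorial, that the $N_i$ have order $\sigma<\min\{\alpha,1/2\}$ relative to $A$, and that the data have regularity $R$ in the sense of Definition \ref{def:class}. Then the constant is independent of $\|A\|$ for
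\[
 \gamma<\min\Big\{\frac{\alpha-\sigma}{1-2\sigma},\ \frac{2R-1}{4R-1}\Big\}.
\]
This gives mesh-independent bounds for rough heat equations with multiplicative noise. Transport noise has order $1/2$, and for it our constants do depend on the mesh.

The exponent has a simple origin. In the norm $\|\cP^{-1/2}\cdot\|$ of a Gramian $\cP$, the Lyapunov inequality makes the noise an operator of order essentially $1/2$. In the Euclidean norm it has order $\sigma$. In the interpolated norm $\|\cP^{-\gamma}\cdot\|$ it therefore has order essentially $(1-2\gamma)\sigma+\gamma$, and a rough evolution equation can be estimated when this order is below $\alpha$. The last principle is due to Gerasimovi\v cs, Hocquet and Nilssen \cite{GHN21} for $\alpha>1/3$. We prove the linear version that we need for all $\alpha$, using Davie's remainder technique \cite{Dav08}.

Section \ref{sec:error} turns the theorem into error bounds. For linear systems in our class, a mean square error bound between the It\^o equations implies a pathwise bound between the RDEs. We apply this to the Galerkin model of \cite{RR23} for bounded coefficients, and to a modified Galerkin model for stiff symmetric drifts. Section \ref{sec:examples} treats heat equations and fractional Brownian drivers. It also shows that neither $\min\{\alpha,1/2\}$ (for $d\ge2$) nor $(\alpha-\sigma)/(1-2\sigma)$ can be increased.

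\subsection*{Notation and basic definitions}

We write $\|\cdot\|$ for the Euclidean and the spectral norm. Inequalities between symmetric matrices refer to definiteness. A matrix $D$ is \emph{coercive} for a Hilbert norm on $\mathbb C^n$ if $\operatorname{Re}\langle Dv,v\rangle\ge\|v\|^2$ for all $v$, or equivalently if $\|e^{-tD}\|\le e^{-t}$ for $t\ge0$. Its powers are taken with the principal branch.

Let $\alpha\in(0,1]$ and $m=\lfloor1/\alpha\rfloor$. A geometric $\alpha$-H\"older rough path $\bW=(1,\mathbb W^{(1)},\dots,\mathbb W^{(m)})$ over $W\colon[0,T]\to\R^d$ is a limit, in the $\alpha$-H\"older rough path metric, of the iterated integrals of smooth paths. The solution of an RDE is the limit of the corresponding classical solutions. For linear equations it exists globally \cite[Section 10.7]{FV10}. For an interval $\cI\subset[0,T]$, put
\[
 \|\bW\|_{\cI}=\max_{1\le k\le m}\ \sup_{u<v\text{ in }\cI}\ \frac{\|\mathbb W^{(k)}_{u,v}\|^{1/k}}{(v-u)^{\alpha}} .
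\]
Given $\kappa,\delta>0$, let $\cN=\cN_{\kappa,\delta}(\bW)$ be the least number of intervals in a partition of $[0,T]$ whose members all satisfy $|\cI|^\kappa\|\bW\|_\cI\le\delta$. This is a variant of the greedy counts in \cite{CLL13,GVR23}. A uniform partition shows that
\[
 \cN\le1+T\big(\|\bW\|_{[0,T]}/\delta\big)^{1/\kappa}.
\]

\section{Setting}

Let $A,N_1,\dots,N_d\in\R^{n\times n}$, and let $g\colon\R^n\to(-\infty,0]$ be locally Lipschitz. We study
\begin{equation}\label{eq:rde}
 dx(t)=[Ax(t)+x(t)g(x(t))]\,dt+\sum_{i=1}^dN_ix(t)\,d\bW_i(t),\qquad x(0)=x_0,
\end{equation}
with quantity of interest $y=Cx$. The covariance matrix $K$ of \cite{RR23} is absorbed by replacing $N_i$ with $\sum_jN_j(K^{1/2})_{ji}$. If $x_{\rm lin}$ denotes the solution for $g=0$, then
\begin{equation}\label{eq:factor}
 x(t)=\phi(t)x_{\rm lin}(t),\qquad \phi(t)=\exp\int_0^tg(x(u))\,du\in(0,1].
\end{equation}
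For smooth drivers this is the product rule. It persists in the limit, since the solution of $\dot\phi=\phi\,g(\phi x_{\rm lin})$, $\phi(0)=1$, depends continuously on $x_{\rm lin}$.

For a standard Brownian motion $B$, let $x_B$ solve the It\^o equation
\begin{equation}\label{eq:ito}
 dx_B(t)=Ax_B(t)\,dt+\sum_{i=1}^dN_ix_B(t)\,dB_i(t),\qquad x_B(0)=x_0,
\end{equation}
and let $\Phi$ be its fundamental matrix. With $\cL(X)=AX+XA^\top+\sum_iN_iXN_i^\top$, It\^o's formula gives $e^{t\cL}X=\E[\Phi(t)X\Phi(t)^\top]$. The Gramian is
\[
 P_T=\int_0^T\E[x_B(t)x_B(t)^\top]\,dt=\int_0^Te^{t\cL}(x_0x_0^\top)\,dt .
\]
If \eqref{eq:ito} is mean square asymptotically stable, then $P=\lim_{T\to\infty}P_T$ exists and $P_T\le P$.

Our estimates are uniform over the following classes of systems.

\begin{definition}\label{def:class}
Let $\sigma\in[0,1/2)$ and $R,M\ge1$. The data $(A,N_i,x_0)$, of any dimension, belong to $\cS(\sigma,R,M)$ if there is a shift $\mu\in[1,M]$ such that $D=\mu I-A$ satisfies:
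\begin{enumerate}
\item[(A1)] $D$ is coercive, and $|\operatorname{Im}\langle Dv,v\rangle|\le M\operatorname{Re}\langle Dv,v\rangle$ for all $v\in\mathbb C^n$;
\item[(A2)] $\|D^{s-\sigma}N_iD^{-s}\|\le M$ for all $i$ and all $s\in[\sigma-R,R]$;
\item[(A3)] $\|D^{3R-1}x_0\|\le M$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:bounded}
Every system belongs to such a class. Suppose that $\|A\|,\|N_i\|,\|x_0\|\le L$ and take $\mu=1+L$. By \eqref{eq:vn}, $\|D^s\|\le1$ for $s\le0$, and hence $\|D^s\|\le(1+2L)^{\lceil s\rceil}$ for $s\ge0$. So for every $R$ the system is in $\cS(0,R,M)$, with $M$ depending only on $L$ and $R$. Conversely, membership in $\cS(\sigma,R,M)$ imposes no bound on $\|A\|$.
\end{remark}

From now on the system lies in $\cS(\sigma,R,M)$. The letter $c$ denotes constants that depend only on $\alpha,\sigma,R,M,d,T$ and on the chosen exponents. They do not depend on $n$, on $\bW$, or on the objects $\omega$ and $\cP$ introduced below. We first check that (A2) survives a further shift.

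\begin{lemma}\label{lem:shift}
Let $\omega\ge1$ and $D_\omega=D+\omega I$. Then $\|D_\omega^{s-\sigma}N_iD_\omega^{-s}\|\le c$ for $s\in[\sigma-R,R]$, and $\|D_\omega^{3R-1}x_0\|\le c\,\omega^{3R}$.
\end{lemma}

\begin{proof}
For $0\le q\le p\le3R$ we have
\begin{equation}\label{eq:shift}
 \omega^{p-q}\|D^qv\|\le\|D_\omega^pv\|\le c\big(\|D^pv\|+\omega^p\|v\|\big).
\end{equation}
The first inequality follows from Theorem \ref{thm:vn}, because $|\lambda|,\omega\le|\lambda+\omega|$ in the right half-plane. For the second, take $k=\lceil3R\rceil$ and write
\[
 (\lambda+\omega)^p=\sum_{j=0}^{2k}\binom{2k}{j}\lambda^j\omega^{2k-j}(\lambda+\omega)^{p-2k}.
\]
Each summand is $\lambda^p$ (if $j\ge k$) or $\omega^p$ (if $j<k$) times a function bounded by $\binom{2k}{j}$, and Theorem \ref{thm:vn} applies again.

The bound on $x_0$ follows from \eqref{eq:shift} and (A3). For $s\ge\sigma$, \eqref{eq:shift} and (A2) give
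\[
 \|D_\omega^{s-\sigma}N_iv\|\le c\big(\|D^sv\|+\omega^{s-\sigma}\|D^\sigma v\|\big)\le c\|D_\omega^sv\|.
\]
The case $s\le0$ follows by transposition, which replaces $s$ by $\sigma-s$. For $0<s<\sigma$, use (A2) and the fact that $D_\omega^{s-\sigma}D^{\sigma-s}$ and $D^sD_\omega^{-s}$ are contractions.
\end{proof}

\section{Bounding solutions based on an interpolation lemma}

Put $\psi=\arctan(1/M)$. By (A1), $e^{-\zeta D}$ and $e^{-\zeta D_\omega}$ are contractions for $|\arg\zeta|\le\psi$. We begin by showing that a small quadratic form of the Gramian stays small slightly beyond time $T$.

\begin{lemma}\label{lem:gramian}
There is a constant $\nu\ge0$ such that $\|e^{t\cL}X\|\le2e^{\nu t}\|X\|$ for all $t\ge0$. Moreover, for every $\eta\in(0,1)$ there is $\Delta>0$ such that
\[
 z^\top P_{T+\Delta}z\le c\,(z^\top P_Tz)^{1-\eta}\qquad\text{for all unit vectors }z\in\R^n.
\]
Both $\nu$ and $\Delta$ are uniform over $\cS(\sigma,R,M)$.
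\end{lemma}

\begin{proof}
By \eqref{eq:smooth}, $\|D^\sigma e^{-tD}\|\le ct^{-\sigma}$. If $|\arg\zeta|\le\psi/2$, then $\zeta-|\zeta|\sin(\psi/2)$ lies in the sector of angle $\psi$. Hence
\[
 \|e^{-\zeta D}N_i\|\le\|D^\sigma e^{-\zeta D}\|\,\|D^{-\sigma}N_i\|\le c|\zeta|^{-\sigma}.
\]
The function $Y(\zeta)=e^{-2\mu\zeta}e^{\zeta\cL}X$ solves $Y'=-DY-YD^\top+\sum_iN_iYN_i^\top$. For $|\beta|\le\psi/2$, variation of constants along a ray gives
\[
 \|Y(te^{i\beta})\|\le\|X\|+c\int_0^t(t-u)^{-2\sigma}\|Y(ue^{i\beta})\|\,du .
\]
Since $2\sigma<1$, we can choose $\nu'>0$ with $c\int_0^\infty u^{-2\sigma}e^{-\nu'u}du\le1/2$. Then $\|Y(te^{i\beta})\|\le2e^{\nu't}\|X\|$. This proves the first claim with $\nu=\nu'+2M$, and on the whole sector $|\arg\zeta|\le\psi/2$.

The entire function $f(\zeta)=\int_0^\zeta z^\top e^{u\cL}(x_0x_0^\top)z\,du$ is therefore bounded by $c$ on the disc with centre $T$ and radius $T\sin(\psi/2)$. On the horizontal radius to the left of $T$ it is bounded by $z^\top P_Tz$. Remove this radius from the disc. Its harmonic measure, seen from $T+\Delta$, tends to $1$ as $\Delta\downarrow0$. The two-constants theorem \cite[Section 4.3]{Ran95} now gives the second claim.
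\end{proof}

For the rest of this section, assume that
\begin{equation}\label{eq:range}
 \sigma<\min\{\alpha,1/2\},\qquad 0<\gamma<\gamma_*:=\min\Big\{\frac{\alpha-\sigma}{1-2\sigma},\ \frac{2R-1}{4R-1}\Big\}.
\end{equation}
Fix $\theta\in(2\gamma,2\gamma_*)$. Then $\theta<1$ and $(1-\theta)\sigma+\theta/2<\alpha$. Choose $\rho$, and define $\kappa$ and $a$, by
\[
 \max\Big\{(1-\theta)\sigma+\frac\theta2,\ \frac1{m+1}\Big\}<\rho<\alpha,\qquad\kappa=\alpha-\rho,\qquad a=(1-\theta)R .
\]
In particular, $m\rho<1<(m+1)\rho$.

Let $\omega\ge1$, and let $\cP$ be a positive definite matrix with
\begin{equation}\label{eq:lyap}
 \cL(\cP)+x_0x_0^\top\le2\omega\cP .
\end{equation}
We define the norms $|v|_s=\|\cP^{-\theta/2}D_\omega^sv\|$, write $\|\cdot\|_{s\to s'}$ for the associated operator norms, and put $S(h)=e^{-hD_\omega}$. The next lemma is the central step. Its constants do not involve the condition number of $\cP$.

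\begin{lemma}\label{lem:interp}
The following statements hold.
\begin{enumerate}
\item[(a)] $D_\omega$ is coercive for $|\cdot|_0$. For $s\in\R$, $h>0$ and $q\in[0,1]$,
\[
 \|S(h)\|_{s\to s}\le1,\qquad\|S(h)\|_{s\to s+q}\le ch^{-q},\qquad\|S(h)-I\|_{s\to s-q}\le2h^q .
\]
\item[(b)] $\|N_i\|_{s\to s-\rho}\le c$ for $s\in[a-1+\rho,a]$.
\item[(c)] $|x_0|_a\le c\,\omega^{3R}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\hat D=\cP^{-1/2}D_\omega\cP^{1/2}$, and let $Y$ be $\cP^{-1/2}x_0$ or one of the matrices $\cP^{-1/2}N_i\cP^{1/2}$. Since $\mu\ge1$, \eqref{eq:lyap} implies
\[
 \hat D+\hat D^\top\ge2I+YY^\top .
\]
Thus $\hat D$ is coercive. Differentiating $e^{2u}\|e^{-u\hat D^\top}v\|^2$ also shows that
\[
 \int_0^\infty e^{2u}\|Y^\top e^{-u\hat D^\top}v\|^2du\le\|v\|^2 .
\]
We have $\hat D^{-b}=\Gamma(b)^{-1}\int_0^\infty u^{b-1}e^{-u\hat D}du$. The Cauchy--Schwarz inequality therefore yields
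\begin{equation}\label{eq:half}
 \|\hat D^{-b}Y\|\le\Gamma(b)^{-1}\Big(\int_0^\infty u^{2b-2}e^{-2u}du\Big)^{1/2}<\infty\qquad\text{for }b>1/2 .
\end{equation}

(a) Theorem \ref{thm:lines} with the constant function $F=S(h)$ gives $\|S(h)\|_{0\to0}\le e^{-h}$. Next, let $|\beta|\le\psi$ and $F(\zeta)=\exp(-he^{i\beta(1-\zeta)}D_\omega)$. This is a Euclidean contraction on the strip $0\le\operatorname{Re}\zeta\le1$. On $\operatorname{Re}\zeta=1$ the factor $he^{i\beta(1-\zeta)}$ is positive, so that $\|\cP^{-1/2}F(\zeta)\cP^{1/2}\|\le1$ there. By Theorem \ref{thm:lines}, $e^{-\zeta D_\omega}$ is a contraction for $|\cdot|_0$ whenever $|\arg\zeta|\le(1-\theta)\psi$. The three estimates now follow from \eqref{eq:vn} and \eqref{eq:smooth}, since $S(h)$ commutes with the powers of $D_\omega$.

(b) Write $\rho=(1-\theta)\sigma+\theta b$, so that $b>1/2$. For $s_0\in[\sigma-R,R]$, consider
\[
 F(\zeta)=D_\omega^{(1-\zeta)(s_0-\sigma)-\zeta b}\,N_i\,D_\omega^{-(1-\zeta)s_0}.
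\]
Imaginary powers of $D_\omega$ and of $\hat D$ are bounded by \eqref{eq:vn}. Lemma \ref{lem:shift} thus gives $\|F(iy)\|\le ce^{c|y|}$, and \eqref{eq:half} gives $\|\cP^{-1/2}F(1+iy)\cP^{1/2}\|\le ce^{c|y|}$. Theorem \ref{thm:lines} yields $\|N_i\|_{s\to s-\rho}\le c$ for $s=(1-\theta)s_0$. These values of $s$ cover $[a-1+\rho,a]$, because
\[
 a-1+\rho-(1-\theta)(\sigma-R)\ge2(1-\theta)R-1+\theta/2>0 .
\]
The last inequality is equivalent to $\theta<(4R-2)/(4R-1)$.

(c) The same inequality says that $b'=(1-\theta)(2R-1)/\theta$ exceeds $1/2$. Argue as in (b) with $F(\zeta)=D_\omega^{(1-\zeta)(3R-1)-\zeta b'}x_0$, for which $F(\theta)=D_\omega^ax_0$.
\end{proof}

We use these norms to compare the RDE with its drift on a short interval.

\begin{lemma}\label{lem:local}
There is a constant $\delta_0>0$ with the following property. Let $g=0$, and let $\cI=[t_0,t_1]\subset[0,T]$ satisfy $|\cI|\le1/\omega$ and $\delta_\cI:=|\cI|^\kappa\|\bW\|_\cI\le\delta_0$. Then
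\[
 |x(t_1)-e^{|\cI|A}x(t_0)|_a\le c\,\delta_\cI\,|x(t_0)|_a .
\]
\end{lemma}

\begin{proof}
It suffices to treat smooth $W$, since the estimate passes to the limit after halving $\delta_0$. The function $\tilde x(t)=e^{-(\mu+\omega)(t-t_0)}x(t)$ solves the equation with drift matrix $-D_\omega$. Put $w=\|\bW\|_\cI$ and $\delta_h=wh^\kappa$. We may assume that $\delta_h\le1$ for $h\le|\cI|$. For $u<v$ in $\cI$, let $G^0_{u,v}=I$ and
\[
 G^k_{u,v}=\sum_{i_1,\dots,i_k}N_{i_k}\cdots N_{i_1}\int_{u<u_1<\dots<u_k<v}dW_{i_1}(u_1)\cdots dW_{i_k}(u_k).
\]
With $h=v-u$, Lemma \ref{lem:interp}(b) gives
\begin{equation}\label{eq:G}
 \|G^k_{u,v}\|_{s\to s-k\rho}\le c\,\delta_h^kh^{k\rho}\qquad\text{if }k\le m\text{ and }s,\,s-k\rho\in[a-1,a].
\end{equation}
Define $\Psi_{u,v}=S(h/2)\sum_{k=0}^mG^k_{u,v}\,S(h/2)$. Then
\begin{equation}\label{eq:Psi}
 \|\Psi_{u,v}-S(h)\|_{s\to s}\le c\,\delta_h\quad\text{for }s\in\{a-1,a\},\qquad\|\Psi_{u,v}\|_{a-1\to a}\le c/h .
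\end{equation}
Indeed, the loss of $k\rho<1$ in \eqref{eq:G} is compensated by the left semigroup factor if $s=a$, and by the right one if $s=a-1$. For the last bound, the right factor maps index $a-1$ to index $a$, and the rest is bounded at index $a$.

Now let $v-u=2h$, let $\bar u$ be the midpoint, and put $\Xi=\Psi_{\bar u,v}\Psi_{u,\bar u}-\Psi_{u,v}$. We claim that
\begin{equation}\label{eq:Xi}
 \|\Xi\|_{a\to a}\le c\,\delta_h,\qquad\|\Xi\|_{a\to a-1}\le c\,h\,\delta_h .
\end{equation}
The first bound follows from \eqref{eq:Psi}. For the second, Chen's identity gives
\[
 \Xi=\sum_{0\le k,l\le m}S(\tfrac h2)G^k_{\bar u,v}S(h)G^l_{u,\bar u}S(\tfrac h2)-\sum_{k+l\le m}S(h)G^k_{\bar u,v}G^l_{u,\bar u}S(h).
\]
The terms with $k=l=0$ cancel. There are two remaining cases.

If $1\le k+l\le m$, we pass from the term of the first sum to that of the second by changing the three semigroup factors one at a time. Each change produces a factor $S(h)-S(h/2)$ or $S(h)-I$. Let this factor lower the index by $q=1-(k+l)\rho\in(0,1)$, at cost $2h^q$. By \eqref{eq:G}, the result has norm at most $c\,\delta_h^{k+l}h$ from index $a$ to index $a-1$.

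If $k+l>m$, the middle factor $S(h)$ maps index $a-l\rho$ to index $a-1+k\rho$. The cost is $ch^{-q}$ with $q=(k+l)\rho-1\in(0,1)$, and the bound is again $c\,\delta_h^{k+l}h$. This proves \eqref{eq:Xi}.

The remainder $\cR_{u,v}=\tilde x(v)-\Psi_{u,v}\tilde x(u)$ satisfies
\begin{equation}\label{eq:rec}
 \cR_{u,v}=\cR_{\bar u,v}+\Psi_{\bar u,v}\cR_{u,\bar u}+\Xi\,\tilde x(u).
\end{equation}
Put $X=\sup_\cI|\tilde x|_a$ and $Y=\sup_{u<v}|\cR_{u,v}|_{a-1}/(v-u)^{1+\kappa}$. The number $Y$ is finite, because $\cR_{u,v}=O((v-u)^2)$ for smooth $W$. From \eqref{eq:Psi}--\eqref{eq:rec} we obtain
\[
 Y\le2^{-1-\kappa}(2+c\,\delta_\cI)Y+cwX .
\]
Hence $Y\le cwX$ if $\delta_0$ is small. Taking the norm $|\cdot|_a$ in \eqref{eq:rec} then gives
\[
 |\cR_{u,v}|_a\le|\cR_{\bar u,v}|_a+cwh^\kappa X .
\]
Iterating over right halves and summing the geometric series, we find $|\cR_{u,v}|_a\le c\,\delta_\cI X$. Together with \eqref{eq:Psi}, this shows that
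\[
 |\tilde x(t)-S(t-t_0)x(t_0)|_a\le c\,\delta_\cI X,\qquad t\in\cI .
\]
For small $\delta_0$ it follows that $X\le2|x(t_0)|_a$. Finally, take $t=t_1$ and multiply by $e^{(\mu+\omega)|\cI|}\le e^{M+1}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]$ and assume \eqref{eq:range}. There are $c,\kappa,\delta>0$, depending only on $\alpha,\gamma,\sigma,R,M,d,T$, such that the following holds for every system in $\cS(\sigma,R,M)$ and every geometric $\alpha$-H\"older rough path $\bW$. With $\cN=\cN_{\kappa,\delta}(\bW)$, the solution of \eqref{eq:rde} can be written as $x(t)=P_T^\gamma\xi(t)$ with $\|\xi(t)\|\le ce^{\cN}$. Consequently,
\begin{equation}\label{eq:main}
 x(t)x(t)^\top\le c^2e^{2\cN}P_T^{2\gamma},\qquad t\in[0,T].
\end{equation}
Under mean square asymptotic stability, \eqref{eq:main} also holds with $P$ in place of $P_T$.

In particular, if $\|A\|,\|N_i\|,\|x_0\|\le L$, then every $0<\gamma<\min\{\alpha,1/2\}$ is allowed, with constants depending only on $\alpha,\gamma,L,d,T$.
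\end{theorem}

\begin{proof}
By \eqref{eq:factor} we may assume that $g=0$.

\emph{Step 1: a moving Gramian.} Let $\omega\ge\nu+1$ and $\iota\in(0,1]$. Put $Z(u)=e^{u\cL}(x_0x_0^\top+\iota I)$ and
\[
 \cP(t)=\int_0^tZ(u)\,du+\int_t^\infty e^{-2\omega(u-t)}Z(u)\,du .
\]
This matrix is finite by Lemma \ref{lem:gramian}, and it is positive definite. Differentiation and integration by parts give
\[
 \cL(\cP(t))+Z(0)=\dot\cP(t)=2\omega\int_t^\infty e^{-2\omega(u-t)}Z(u)\,du\le2\omega\cP(t).
\]
So each $\cP(t)$ satisfies \eqref{eq:lyap}. Moreover, $\dot\cP\ge0$ and $\dot\cP\ge A\cP+\cP A^\top$. For $t_1=t_0+h$, these inequalities imply $\cP(t_0)\le\cP(t_1)$ and $e^{hA}\cP(t_0)e^{hA^\top}\le\cP(t_1)$. Since $\|e^{hA}\|\le e^{\mu h}$, Theorem \ref{thm:lines} with constant $F$ yields
\[
 \|\cP(t_1)^{-\theta/2}\cP(t_0)^{\theta/2}\|\le1,\qquad\|\cP(t_1)^{-\theta/2}e^{hA}\cP(t_0)^{\theta/2}\|\le e^{\mu h}.
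\]

\emph{Step 2: iteration.} Put $U(t)=\|\cP(t)^{-\theta/2}D_\omega^ax(t)\|$ and let $\delta\le\delta_0$. Suppose that $\cI=[t_0,t_1]$ satisfies $|\cI|\le1/\omega$ and $\delta_\cI\le\delta$. Step 1 and Lemma \ref{lem:local}, applied with $\cP=\cP(t_0)$, give
\[
 U(t_1)\le(e^{\mu|\cI|}+c_1\delta)\,U(t_0),
\]
where $c_1$ does not depend on $\delta$. Refining an optimal partition by the grid $\omega^{-1}\mathbb Z$ splits $[0,t]$ into at most $\cN+\omega T$ such intervals. By Lemma \ref{lem:interp}(a), $D_\omega^{-a}$ is a contraction for $|\cdot|_0$. Using also Lemma \ref{lem:interp}(c), we obtain
\begin{equation}\label{eq:iter}
 \|\cP(t)^{-\theta/2}x(t)\|\le U(t)\le c\,\omega^{3R}e^{c_1\delta(\cN+\omega T)} .
\end{equation}

\emph{Step 3: the choice of $\omega$.} Take $\eta\in(0,1)$ so small that $\gamma':=(1-\eta)\theta/2-2\eta>\gamma$, and take $\Delta$ from Lemma \ref{lem:gramian}. Fix $\delta\le\delta_0$ with $c_1\delta\le\min\{1,\eta\Delta/T\}$. Let $c_2$ be a constant bounding $\|P_T\|$. Suppose that $z$ is a unit vector and that $z^\top P_Tz\le c_2\tau$ for some $\tau\in(0,1]$. We choose
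\[
 \omega=\nu+1+\Delta^{-1}\log(1/\tau).
\]
Then $\omega^{3R}\le c\tau^{-\eta}$ and $e^{c_1\delta\omega T}\le c\tau^{-\eta}$. Lemma \ref{lem:gramian} also gives
\[
 \lim_{\iota\to0}z^\top\cP(T)z\le z^\top P_{T+\Delta}z+ce^{-\omega\Delta}\le c\tau^{1-\eta}.
\]
By \eqref{eq:jensen}, $\|\cP(t)^{\theta/2}z\|\le(z^\top\cP(T)z)^{\theta/2}$. We combine this with \eqref{eq:iter} and let $\iota\to0$. The result is
\begin{equation}\label{eq:scalar}
 |\langle z,x(t)\rangle|\le ce^{\cN}\tau^{\gamma'} .
\end{equation}

\emph{Step 4: summation over the spectrum.} If $z\in\ker[P_T]$, then $\tau$ is arbitrary in \eqref{eq:scalar}, so $\langle z,x(t)\rangle=0$. For $j\ge0$, let $\Pi_j$ be the spectral projection of $P_T$ for $(c_22^{-j-1},c_22^{-j}]$. Taking $z$ parallel to $\Pi_jx(t)$ shows that $\|\Pi_jx(t)\|\le ce^\cN2^{-j\gamma'}$. Hence $\xi(t)=\sum_jP_T^{-\gamma}\Pi_jx(t)$, with the inverse taken on $\im[P_T]$, satisfies
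\[
 x(t)=P_T^\gamma\xi(t),\qquad\|\xi(t)\|\le ce^\cN\sum_{j\ge0}2^{-j(\gamma'-\gamma)} .
\]
Now \eqref{eq:main} follows from $\xi\xi^\top\le\|\xi\|^2I$. The statement for $P$ follows because $X\mapsto X^{2\gamma}$ is operator monotone for $2\gamma\le1$. For the last assertion, use Remark \ref{rem:bounded} with $R$ large.
\end{proof}

Since $\im[P_T^\gamma]=\im[P_T]$, Theorem \ref{thm:main} contains \cite[Theorem 2.5]{RR23}. It adds that the component of $x(t)$ along an eigenvector with eigenvalue $\lambda$ is at most $ce^\cN\lambda^\gamma$.

\section{Errors in the quantity of interest}\label{sec:error}

In this section $g=0$, except in Remark \ref{rem:nonlinear}. We first apply Theorem \ref{thm:main} to an error system. The result does not depend on how the reduced model was constructed.

\begin{theorem}\label{thm:transfer}
Assume \eqref{eq:range}. Consider two linear systems in $\cS(\sigma,R,M)$ with the same shift $\mu$ and with output matrices $C,\hat C$ of norm at most $1$. Let $y,\hat y$ be their outputs for the driver $\bW$. Let $y_B,\hat y_B$ be the outputs of their It\^o equations for the same $B$. Then, with constants as in Theorem \ref{thm:main},
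\[
 \sup_{t\le T}\|y(t)-\hat y(t)\|\le ce^\cN\Big(\int_0^T\E\|y_B(t)-\hat y_B(t)\|^2dt\Big)^\gamma .
\]
\end{theorem}

\begin{proof}
The direct sum of the two systems lies in $\cS(\sigma,R,2M)$. Denote its Gramian by $P_T^\oplus$. For a unit vector $v$, put $z=(C^\top v,-\hat C^\top v)$. Then $\|z\|\le\sqrt2$ and $z^\top P_T^\oplus z=\int_0^T\E\langle v,y_B-\hat y_B\rangle^2dt$. Theorem \ref{thm:main} gives $|\langle v,y(t)-\hat y(t)\rangle|\le ce^\cN\|(P_T^\oplus)^\gamma z\|$. Now apply \eqref{eq:jensen}.
\end{proof}

For a matrix $V$ with orthonormal columns, the \emph{Galerkin model} is the system with data $(V^\top AV,V^\top N_iV,V^\top x_0)$. We denote its solution by $\hat x$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $P_T$, or of $P$ in the stable case. Let $V_r$ contain orthonormal eigenvectors for the first $r$ of them, and put $\tau_r=\sum_{k>r}\lambda_k$.

For stiff systems, the Galerkin model has to inherit (A2). We achieve this for symmetric $A$ by splitting the basis according to frequency. Let $E_j$ be the spectral projection of $D$ for $[2^j,2^{j+1})$. For $J\ge1$, let $V_{r,J}$ consist of orthonormal bases of the spaces $E_j\im[V_r]$, $0\le j<J$. It has at most $rJ$ columns.

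\begin{theorem}\label{thm:galerkin}
\begin{enumerate}
\item[(a)] Let $\|A\|,\|N_i\|,\|x_0\|\le L$ and $0<\gamma<\min\{\alpha,1/2\}$. For $V=V_r$,
\[
 \sup_{t\le T}\|x(t)-V\hat x(t)\|\le ce^\cN\tau_r^\gamma ,
\]
where $c,\kappa,\delta$ depend only on $\alpha,\gamma,L,d,T$.
\item[(b)] Let the system lie in $\cS(\sigma,R,M)$, let $A$ be symmetric, and assume \eqref{eq:range}. For $V=V_{r,J}$,
\[
 \sup_{t\le T}\|x(t)-V\hat x(t)\|\le ce^\cN\big(\tau_r+4^{-JR}\big)^{\gamma(1-\frac1{2R})},
\]
where $c,\kappa,\delta$ depend only on $\alpha,\gamma,\sigma,R,M,d,T$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Theorem \ref{thm:transfer} with $C=I$ and $\hat C=V$. Put $\Pi=VV^\top$, $x^\perp=(I-\Pi)x_B$ and $e=\Pi x_B-V\hat x_B$. The It\^o error is $e+x^\perp$, where $e(0)=0$ and
\begin{equation}\label{eq:err}
 de=\Pi A(e+x^\perp)\,dt+\sum_i\Pi N_i(e+x^\perp)\,dB_i .
\end{equation}
In both parts we use that
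\begin{equation}\label{eq:tail}
 \int_0^T\E\|(I-V_rV_r^\top)x_B\|^2dt=\operatorname{tr}\big((I-V_rV_r^\top)P_T\big)\le\tau_r .
\end{equation}

(a) The reduced data are also bounded by $L$, so Remark \ref{rem:bounded} applies to both systems. It\^o's formula, Gronwall's lemma and \eqref{eq:tail} give $\sup_t\E\|e(t)\|^2\le c\tau_r$. The claim follows.

(b) The matrix $V^\top DV$ is block diagonal, and its $j$th block has spectrum in $[2^j,2^{j+1})$. Moreover, $\Pi$ commutes with every $E_j$. For $|s|\le3R$, the norms $\|(V^\top DV)^sv\|$ and $\|D^sVv\|$ are therefore equivalent up to a factor $c$, and $\|D^s\Pi v\|\le c\|D^sv\|$. Hence the Galerkin model satisfies (A1)--(A3), with the same shift and with $c$ in place of $M$.

Since $\sigma<1/2$, for every $\varepsilon>0$ we have $\|D^\sigma v\|^2\le\varepsilon\|D^{1/2}v\|^2+c_\varepsilon\|v\|^2$. With (A2), It\^o's formula thus yields
\[
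 \frac d{dt}\E\|D^{R-1/2}x_B\|^2\le-\E\|D^Rx_B\|^2+c\,\E\|D^{R-1/2}x_B\|^2 .
\]
Consequently, $\int_0^T\E\|D^Rx_B\|^2dt\le c$ and $\int_0^T\E\|D^Rx^\perp\|^2dt\le c$. The vector $\sum_{j<J}E_jV_rV_r^\top x_B$ lies in $\im[V]$, so
\[
 \|x^\perp\|\le\|(I-V_rV_r^\top)x_B\|+2^{-JR}\|D^Rx_B\| .
\]
Thus $\int_0^T\E\|x^\perp\|^2dt\le c(\tau_r+4^{-JR})$. H\"older's inequality then gives
\[
 \int_0^T\E\|D^{1/2}x^\perp\|^2dt\le c\,(\tau_r+4^{-JR})^{1-\frac1{2R}} .
\]
Finally, \eqref{eq:err}, $\Pi e=e$ and $\langle e,x^\perp\rangle=0$ imply
\begin{align*}
 \frac d{dt}\E\|e\|^2&\le2\mu\E\|e\|^2-2\E\langle D^{1/2}e,D^{1/2}(e+x^\perp)\rangle+c\,\E\|D^\sigma(e+x^\perp)\|^2\\
 &\le c\,\E\|e\|^2+c\,\E\|D^{1/2}x^\perp\|^2 .
\end{align*}
Gronwall's lemma and Theorem \ref{thm:transfer} complete the proof.
\end{proof}

\begin{remark}\label{rem:nonlinear}
For $g\ne0$, the Galerkin model has the additional drift $\hat x\,g(V\hat x)$, and \eqref{eq:factor} applies to both equations. By Theorem \ref{thm:main}, both linear solutions stay in a ball of radius $\varrho=ce^\cN$. Let $\Lambda$ be the Lipschitz constant of $g$ on this ball. The two scalar factors differ by at most $\Lambda\int_0^t\|x-V\hat x\|du$. By Gronwall's lemma, Theorem \ref{thm:galerkin} remains true with the additional factor $e^{T\Lambda\varrho}$.
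\end{remark}

\section{Examples and optimality}\label{sec:examples}

\subsection{Spatially discretized rough heat equations}

Consider $du=\partial_\zeta^2u\,dt+\sum_i\varphi_iu\,d\bW_i$ on $[0,1]$ with Dirichlet conditions and $\varphi_i\in C^2$. Assume that $u_0\in C^4$, and that $u_0$ and $u_0''$ vanish on the boundary. On the grid $\zeta_j=jh$ with $h=1/(n+1)$, let $A$ be the three-point Laplacian, and put $N_i=\operatorname{diag}(\varphi_i(\zeta_j))$ and $x_0=\sqrt h\,(u_0(\zeta_j))_j$. The factor $\sqrt h$ makes $\|\cdot\|$ the discrete $L^2$-norm. Take $D=I-A$.

The forward and backward difference quotients satisfy
\[
 A(\varphi v)=\varphi Av+(\nabla^+\nabla^-\varphi)v+\nabla^+\varphi\,\nabla^+v+\nabla^-\varphi\,\nabla^-v,\qquad\|\nabla^\pm v\|^2\le\langle Dv,v\rangle .
\]
So $\|DN_iD^{-1}\|$ is bounded uniformly in $n$. Transposition and Theorem \ref{thm:lines} give (A2) for $\sigma=0$ and $R=1$. The odd extension of $u_0$ has a bounded fourth weak derivative, which gives (A3). Hence Theorems \ref{thm:main} and \ref{thm:galerkin}(b) hold with mesh-independent constants for $R=1$ and $\gamma<\min\{\alpha,1/3\}$.

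For periodic boundary conditions and smooth periodic data, the higher discrete Leibniz rules give (A2) and (A3) for every integer $R$. In that case, Theorem \ref{thm:main} holds uniformly in the mesh for all $\gamma<\min\{\alpha,1/2\}$. The Galerkin model of dimension at most $rJ$ then has error at most $ce^\cN(\tau_r+4^{-J})^\gamma$ for all such $\gamma$.

The experiment in \cite{RR23} also contains transport noise. Our theorems apply to it on each fixed mesh, but they give no uniformity in the mesh.

\subsection{Fractional Brownian drivers}

Let $W$ have independent fractional Brownian components with Hurst index $H\in(1/4,1/2)$. Its canonical lift $\bW$ is a geometric $\alpha$-H\"older rough path for $1/4<\alpha<H$ \cite[Chapter 15]{FV10}. We show that the factor $e^\cN$ has all moments. The argument adapts that of \cite{CLL13}; see also \cite{GVR23}.

\begin{proposition}\label{prop:fbm}
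For $1/4<\alpha<H<1/2$ and all $p,\kappa,\delta>0$, we have $\E\exp(p\,\cN_{\kappa,\delta}(\bW))<\infty$. In particular, in the setting of Theorem \ref{thm:galerkin}(a), for $0<\gamma<H$ and $p\ge1$,
\[
 \Big(\E\sup_{t\le T}\|x(t)-V_r\hat x(t)\|^p\Big)^{1/p}\le c\,\tau_r^\gamma ,
\]
where $c$ depends only on $H,\gamma,p,L,d,T$.
\end{proposition}

\begin{proof}
Let $\mathcal H$ be the Cameron--Martin space. Put $q=1/(\alpha+1/2)$ and
\[
 [\chi]_\cI^2=\iint_{\cI^2}\frac{\|\chi(u)-\chi(v)\|^2}{|u-v|^{2+2\alpha}}\,du\,dv .
\]
By \cite[Theorems 2 and 3]{FV06}, we have $\|\chi\|_{q\text{-var};\cI}\le c|\cI|^\alpha[\chi]_\cI$ and $[\chi]_{[0,T]}\le c\|\chi\|_{\mathcal H}$. Since $\alpha+1/q>1$, the translation $T_\chi\mathbf X$ of a rough path $\mathbf X$ satisfies \cite[Lemma 3.1]{CLL13}
\[
 \|T_\chi\mathbf X\|_{1/\alpha\text{-var};\cI}\le c\big(\|\mathbf X\|_{1/\alpha\text{-var};\cI}+\|\chi\|_{q\text{-var};\cI}\big).
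\]
Applying these bounds on all subintervals gives $\|T_\chi\mathbf X\|_\cI\le c(\|\mathbf X\|_{[0,T]}+[\chi]_\cI)$.

Almost surely, the lift commutes with all Cameron--Martin translations \cite[Chapter 15]{FV10}. Let $\Lambda_0$ be a median of $\|\bW\|_{[0,T]}$. By Borell's inequality, with probability at least $1-e^{-s^2/2}$ we have $\bW=T_\chi\mathbf X$ with $\|\mathbf X\|_{[0,T]}\le\Lambda_0$ and $\|\chi\|_{\mathcal H}\le s$.

Let $\Lambda>\Lambda_0$. The function $\cI\mapsto[\chi]_\cI^2$ is continuous and superadditive. So $[0,T]$ splits into at most $1+cs^2/\Lambda^2$ intervals with $[\chi]_\cI\le\Lambda$, and on each of them $\|\bW\|_\cI\le c\Lambda$. Refine this partition by a grid of mesh $(\delta/c\Lambda)^{1/\kappa}$. We obtain
\[
 \mathbb P\big(\cN>c_\Lambda+cs^2/\Lambda^2\big)\le e^{-s^2/2},
\]
with $c$ independent of $\Lambda$. As $\Lambda$ is arbitrary, all exponential moments are finite. For the last claim, choose $\alpha\in(\max\{\gamma,1/4\},H)$.
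\end{proof}

\subsection{Optimality of the exponents}

For a linear system and a driver, define
\[
 Q_\gamma=\sup\Big\{\frac{|\langle z,x(t)\rangle|}{(z^\top P_Tz)^\gamma}\ :\ t\le T,\ \|z\|=1,\ z^\top P_Tz>0\Big\}.
\]
Theorem \ref{thm:main} and \eqref{eq:jensen} give $Q_\gamma\le ce^\cN$. The next theorem shows where such a bound must fail. Rapidly repeated loops, as in part (b), were used in \cite{FO09} to saturate growth estimates for linear RDEs.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Let $\sigma\in[0,1/2)$, $R\ge1$ and $\beta>\sigma$. Fix a driver with $|W_1(t)-W_1(0)|\ge t^\beta$ along a sequence $t\downarrow0$. If $\gamma>(\beta-\sigma)/(1-2\sigma)$, then $Q_\gamma$ is unbounded on $\cS(\sigma,R,1)$. This remains true with $P$ in place of $P_T$.
\item[(b)] Let $d\ge2$ and $\gamma\ge\min\{\alpha,1/2\}$. There is a bounded set of geometric $\alpha$-H\"older drivers such that $Q_\gamma$ is unbounded over these drivers and the systems with $\|A\|,\|N_i\|,\|x_0\|\le1$.
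\item[(c)] Let $d\ge2$, and let $\bW$ be the fractional Brownian rough path with $H\in(1/4,1/2)$. If $\gamma>H$, then $\E Q_\gamma^2$ is unbounded over the systems with $\|A\|,\|N_i\|,\|x_0\|\le1$.
\end{enumerate}
In (b) for $\alpha\le1/2$, and in (c), the same holds with $Q_\gamma$ replaced by $\tau_r^{-\gamma}\sup_t\|x(t)-V_r\hat x(t)\|$, where $r=n-1$ and the eigenvalues are those of $P_T$.
\end{theorem}

Part (a) applies to $W_1(t)=t^\beta$ for any $\beta>\alpha$. By the law of the iterated logarithm, it also applies to almost every fractional Brownian path with $\beta=H$.

\begin{proof}
We work in $\R^{k+1}$ with basis $e_0,\dots,e_k$ and test with $z=e_k$. Let $\Sigma e_{l-1}=e_l$ and $\Sigma e_k=0$. Noise matrices that are not specified are zero.

(a) For $\Omega\ge\max\{1,1/T\}$, take
\[
 A=-\Omega I,\qquad N_1=\Omega^\sigma\Sigma,\qquad x_0=(1+\Omega)^{1-3R}e_0 .
\]
This system lies in $\cS(\sigma,R,1)$ with $\mu=1$, and it is mean square stable. We have $\E\langle e_k,x_B(t)\rangle^2=\|x_0\|^2e^{-2\Omega t}\Omega^{2\sigma k}t^k/k!$. Therefore
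\[
 e_k^\top P_Te_k\le e_k^\top Pe_k\le\Omega^{-(1-2\sigma)k}.
\]
On the other hand, $x_k(t)=\|x_0\|e^{-\Omega t}\Omega^{\sigma k}(W_1(t)-W_1(0))^k/k!$. Taking $t=1/\Omega$ from the given sequence, we get
\[
 Q_\gamma\ge c_k\,\Omega^{1-3R+k[\gamma(1-2\sigma)-(\beta-\sigma)]},\qquad c_k>0 .
\]
Fix $k$ so that the exponent is positive, and let $\Omega\to\infty$.

(b) Since $\|P_T\|$ is bounded over these systems, it suffices to treat $\gamma=\min\{\alpha,1/2\}$. If $\alpha>1/2$, take $A=\Sigma$ and $x_0=e_0$. Then $x_k(t)=t^k/k!$, so that $Q_{1/2}^2\ge(2k+1)/T$.

Now let $\alpha\le1/2$. Take $A=0$ and $x_0=e_0$. Let $N_1e_{l-1}=e_l$ for odd $l\le k$ and $N_2e_{l-1}=e_l$ for even $l\le k$, all other images being zero. Then $P_T=\operatorname{diag}(T^{l+1}/(l+1)!)$, and
\begin{equation}\label{eq:Pkk}
 e_k^\top P_Te_k\le T(eT/k)^k .
\end{equation}
Suppose that the driver consists of $k$ segments which alternate between the first two coordinate directions, start with the first, and have signed lengths $s_1,\dots,s_k$. As $N_1^2=N_2^2=0$, each segment raises the index by at most one. Hence
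\begin{equation}\label{eq:prod}
 x_k(T)=s_1\cdots s_k .
\end{equation}

In the free group on $\mathsf a,\mathsf b$, define $\mathsf w_1=\mathsf a$ and $\mathsf w_{l+1}=[\mathsf w_l,\mathsf b]$. The word $\mathsf w_{m+1}$ is nontrivial and has zero exponent sums. It is thus conjugate to a word $\mathsf a^{n_1}\mathsf b^{n_2}\cdots\mathsf b^{n_{2q}}$ with nonzero integer exponents. Read this word as a lattice loop. Its iterated integrals vanish on levels $1,\dots,m$, because the truncated signature is a homomorphism into a nilpotent group of step $m$.

Let $W$ traverse this loop $j$ times at constant speed, scaled by $\Lambda j^{-\alpha}$ with $\Lambda=2(eT)^\alpha$. Complete loops do not contribute to $\bW_{u,v}$. So $\bW_{u,v}$ is the truncated signature of a path of length at most
\[
 cj^{-\alpha}\min\{1,j(v-u)\}\le c(v-u)^\alpha .
\]
Thus $\|\bW\|_{[0,T]}$ is bounded uniformly in $j$. With $k=2qj$, \eqref{eq:prod} gives $|x_k(T)|\ge\Lambda^kk^{-\alpha k}$. By \eqref{eq:Pkk}, $Q_\alpha\ge T^{-\alpha}2^k$.

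(c) Use the same system with $k=4j$. Let $\chi$ traverse a square of side $k^{-H}$ at constant speed $j$ times, starting from $0$ in the first direction, and extend $\chi$ by zero to $\R$. The spectral representation of fractional Brownian motion and H\"older's inequality give
\[
 \|\chi\|_{\mathcal H}^2\le c\int_\R|\upsilon|^{1+2H}\|\widehat\chi(\upsilon)\|^2d\upsilon\le c\|\chi\|_{L^2}^{1-2H}\|\dot\chi\|_{L^2}^{1+2H}\le ck .
\]
Write $W=G\chi/\|\chi\|_{\mathcal H}+W'$, with $G$ standard normal and independent of $W'$. Replace $W$ by its linear interpolation on a grid containing the corners of $\chi$. Then $x_k(T)$ is a homogeneous polynomial of degree $k$ in the driver. By \eqref{eq:prod}, its leading coefficient as a polynomial in $G$ has modulus $k^{-Hk}\|\chi\|_{\mathcal H}^{-k}$. A monic polynomial of degree $k$ in $G$ has second moment at least $k!$, by Hermite expansion. Therefore
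\[
 \E\,x_k(T)^2\ge k!\,(ck)^{-k}k^{-2Hk}\ge(ce)^{-k}k^{-2Hk}.
\]
As the grid is refined, the lifts converge in probability to $\bW$ \cite[Chapter 15]{FV10}. Gaussian polynomials of bounded degree that converge in probability also converge in $L^2$. So the lower bound holds for $\bW$, and comparison with \eqref{eq:Pkk} proves (c).

Finally, for large $k$ the entry $e_k^\top P_Te_k$ is the smallest eigenvalue of $P_T$ in this system, and it is simple. For $r=n-1$ it equals $\tau_r$, and $\|x(T)-V_r\hat x(T)\|\ge|x_k(T)|$. This proves the last assertion.
\end{proof}

We do not claim that the second threshold $(2R-1)/(4R-1)$ in \eqref{eq:range} is optimal for finite $R$.

\appendix
\section{Coercive matrices and interpolation}

We collect the classical facts used above. The first is von Neumann's inequality for a half-plane; see \cite[Section 7.1]{Haa06}.

\begin{theorem}\label{thm:vn}
If $D$ is coercive for a Hilbert norm and $f$ is holomorphic on $\operatorname{Re}\lambda>0$, then $\|f(D)\|\le\sup_{\operatorname{Re}\lambda\ge1}|f(\lambda)|$ in the corresponding operator norm.
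\end{theorem}

For $y\in\R$, $s\ge0$, $h>0$ and $q\in[0,1]$, it follows that
\begin{equation}\label{eq:vn}
 \|D^{iy}\|\le e^{\pi|y|/2},\qquad\|D^{-s}\|\le1,\qquad\|D^{-q}(e^{-hD}-I)\|\le2h^q .
\end{equation}
Suppose in addition that $\|e^{-\zeta D}\|\le1$ for $|\arg\zeta|\le\beta$, where $\beta\in(0,\pi/2)$. Cauchy's estimate then gives $\|hDe^{-hD}\|\le1/\sin\beta$. Theorem \ref{thm:vn} also gives $\|D^q(I+hD)^{-1}\|\le h^{-q}$. Hence
\begin{equation}\label{eq:smooth}
 \|D^qe^{-hD}\|\le(1+1/\sin\beta)\,h^{-q}.
\end{equation}

The second fact is a matrix form of Stein's interpolation theorem \cite{Ste56}.

\begin{theorem}\label{thm:lines}
Let $X_1,X_2$ be positive definite and $\theta\in[0,1]$. Let $F$ be an entire matrix function of compatible size, which grows at most exponentially on the strip $0\le\operatorname{Re}\zeta\le1$. Suppose that for all $y\in\R$,
\[
 \|F(iy)\|\le c_0e^{b|y|},\qquad\|X_2^{-1/2}F(1+iy)X_1^{1/2}\|\le c_1e^{b|y|}.
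\]
Then $\|X_2^{-\theta/2}F(\theta)X_1^{\theta/2}\|\le e^{1+b^2/4}c_0^{1-\theta}c_1^\theta$. If $F$ is bounded on the strip and $b=0$, the factor $e^{1+b^2/4}$ can be omitted.
\end{theorem}

This is the three-lines theorem for $e^{(\zeta-\theta)^2}X_2^{-\zeta/2}F(\zeta)X_1^{\zeta/2}$, since imaginary powers of $X_1$ and $X_2$ are unitary. In the bounded case the scalar factor is not needed.

Finally, for $X\ge0$ and $\gamma\in(0,1/2]$, the spectral theorem and H\"older's inequality give
\begin{equation}\label{eq:jensen}
 \|X^\gamma z\|\le\|z\|^{1-2\gamma}(z^\top Xz)^\gamma .
\end{equation}

\end{document}
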